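# On isolated calmness, determined solutions, and Newton's method for the normal cone mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational and quasi-variational inequalities with smooth data and constraints $g\in D$, where $D$ is any closed convex set definable in an o-minimal structure. Assuming only (uniform) metric subregularity of the constraints, we construct a Gauss–Newton method that converges locally quadratically to every isolatedly calm solution. The multipliers may be nonunique and all critical. For variational inequalities, no condition on the derivatives at the solution can be weaker. The result comes from a general principle: the derivatives which certify that a solution is isolated also suffice to compute it quadratically. For cone reducible sets we give an explicit method with convex subproblems. We also characterize semismoothness\* of the normal cone mapping of an inequality system.

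## 1 Introduction

Generalized derivatives of the normal cone mapping serve two purposes in the study of the inclusion

$$0\in f(x)+N_{\Gamma(x)}(x),\qquad \Gamma(x):=\{z\mid g(x,z)\in D\}. \tag{1.1}$$

They decide whether a solution is stable, and they provide Newton-type methods for computing it. For a smooth equation, nonsingularity of the Jacobian takes care of both. Its counterpart for (1.1) is *isolated calmness* of the solution mapping.

The first purpose is well understood. Isolated calmness is characterized by the graphical derivative, which has been computed under metric subregularity of the constraints [4, 9, 16]. Benko [3] traced these computations to inner-type properties of the multiplier mapping. For the second purpose, he proved that the normal cone mapping is semismooth\*, as required by the Newton method of Gfrerer and Outrata [17]. This result, however, needs polyhedral $D$ and non-degeneracy conditions.

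Other approaches also ask for more than isolated calmness. Stabilized SQP, Levenberg–Marquardt and LP-Newton methods tolerate nonunique multipliers, but rely on a Lipschitzian error bound for the KKT system, that is, on a *noncritical* multiplier [13, 20, 25]; see also [5]. The stratified Gauss–Newton method of Bao, Ding, Feng and Li [2] for semidefinite programs converges quadratically under second-order sufficiency and the strict Robinson condition, which makes the multiplier unique. Anitescu [1] obtains superlinear convergence from MFCQ and quadratic growth, but only for nonlinear programs and with quadratically constrained subproblems.

We show that **isolated calmness suffices** (Theorem 4.2). Our method solves one linear least-squares problem per iteration and uses the same derivatives as SQP. The set $D$ may be, for instance, any product of polyhedra and second-order, semidefinite, exponential and power cones. Neither monotonicity nor strict complementarity is needed. To our knowledge, the result is new even for variational inequalities with finitely many inequality constraints. Already in that case, every multiplier may be critical (Example 4.5) and the normal cone mapping may fail to be semismooth\* (Example 4.7).

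The proof has two parts. Call a solution *determined* if it remains isolated under all changes of the data that preserve the derivatives at the solution up to prescribed orders. In Section 3 we construct, for any definable condition on the derivatives of a mapping, a method that converges quadratically to all determined solutions. In Section 4 we show that isolated calmness implies determinacy. The argument also covers Hölder calmness of any order, and minimization over nonconvex $D$. Section 5 contains the explicit method.

Several ideas come from earlier work. Our filtration of the jet space is in the spirit of the Thom–Boardman singularities [6]. Adding rank conditions to a singular equation is known as deflation [18, 23], and a related device for equality-constrained programs appears in [19]. Gauss–Newton steps on strata are used in [2], and identification by a root of the residual comes from [14]. Lemma 2.2 follows the pattern of Kuo's criterion for sufficiency of jets [22].

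We write $\mathcal B$ for the closed unit ball and $K^\circ$ for the polar of a cone $K$, and we put $\operatorname{dist}(\cdot,\emptyset)=\infty$. The letter $C$ denotes a constant that may change from line to line. Convergence rates are Q-rates.

## 2 Preliminaries

We denote by $T_\Omega$, $\widehat N_\Omega$ and $N_\Omega$ the tangent, regular normal and limiting normal cones to a closed set $\Omega$, see [24].

In (1.1), the set $D\subset\mathbb R^s$ is closed, $f:\mathbb R^n\to\mathbb R^n$ is $C^1$, and $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^s$ is $C^2$. Put $\tilde g(x):=g(x,x)$ and $\beta(x):=\nabla_z g(x,x)$. For a solution $\bar x$ and an integer $q\ge1$, we consider two assumptions.

**(A1)** There is $\kappa>0$ such that $\operatorname{dist}(z,\Gamma(x))\le\kappa\operatorname{dist}(g(x,z),D)$ for all $(x,z)$ near $(\bar x,\bar x)$.

**(A2)$_q$** There is $L>0$ such that, for all $(x,a,b)$ near $(\bar x,0,0)$,

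$$a\in f(x)+N_{\Gamma(x)}(x+b)\quad\Longrightarrow\quad\|x-\bar x\|^q\le L(\|a\|+\|b\|).$$

Assumption (A1) is the qualification condition of [3, Section 5.2], and (A2)$_1$ is isolated calmness.

If $g$ does not depend on $x$, we say that $\Gamma$ is *fixed*. Then (A1) is metric subregularity of $g(\cdot)-D$. It is then enough to require (A2)$_q$ for $b=0$, because $f(x+b)-f(x)=O(\|b\|)$. In particular, (A2)$_1$ becomes strong metric subregularity of $f+N_\Gamma$.

If $D$ is convex and (A1) holds, then for $x$ near $\bar x$ with $\tilde g(x)\in D$,

$$N_{\Gamma(x)}(x)=\beta(x)^TN_D(\tilde g(x)), \tag{2.1}$$

and every $x^*$ in this cone has a multiplier $\lambda$ with $\|\lambda\|\le\kappa\|x^*\|$ [16, Proposition 2.1]. This is the bound behind the inner semicompactness of the multiplier mapping in [3]. Our main theorem uses no other property of that mapping.

*Definable* means definable in a fixed o-minimal expansion of the real field; semialgebraic sets are the basic example. Sets described by first-order formulas in terms of definable sets are definable. We use the following facts from [10].

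**(D1)** A definable set has a finite partition into definable $C^2$ manifolds, compatible with finitely many given definable subsets. If $X\neq\emptyset$ is definable, then $\dim(\operatorname{cl}X\setminus X)<\dim X$.

**(D2)** Every point of $\operatorname{cl}X$ is the limit, as $t\downarrow0$, of a definable curve in $X$. A definable function of $t>0$ is $C^1$ and monotone for small $t$.

**(D3)** If $D$ is closed and definable and $y(t)\in D$ is a definable curve, then $N_D(y(t))\perp y'(t)$ for small $t>0$.

Fact (D3) holds because the curve eventually stays in one stratum of a Whitney stratification, and limiting normals are orthogonal to the strata [7].

### 2.1 Jets and determined solutions

Fix *orders* $m_1,\dots,m_\ell\ge0$. A mapping $F=(F_1,\dots,F_\ell)$ defined near $\bar x\in\mathbb R^n$ is *admissible* if each $F_i$ is of class $C^{m_i+1}$. Its *jet* is the $C^1$ mapping

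$$J_F(x):=\big(x,(\partial^\alpha F_i(x))_{i\le\ell,\ |\alpha|\le m_i}\big)$$

into a Euclidean space $\mathcal J$, whose points we write as $\xi=(x,p)$. Given a closed set $\Sigma\subset\mathcal J$, we consider the problem

$$J_F(x)\in\Sigma. \tag{2.2}$$

An admissible $\tilde F$ is *tangent* to $F$ if $\tilde F_i$ and $F_i$ have the same derivatives at $\bar x$ up to order $m_i+1$, for every $i$.

**Definition 2.1.** A solution $\bar x$ of (2.2) is *determined* if it is an isolated solution of $J_{\tilde F}(x)\in\Sigma$ for every $\tilde F$ tangent to $F$.

Put $w_{i\alpha}:=m_i+1-|\alpha|$, $W:=1+\max_i m_i$, and

$$\omega(x,p):=\max_{i,\alpha}|p_{i\alpha}-\partial^\alpha F_i(x)|^{1/w_{i\alpha}}.$$

**Lemma 2.2.** *A solution $\bar x$ is determined if and only if, for some $C$,*

$$\|x-\bar x\|\le C\,\omega(x,p)\qquad\text{for all }(x,p)\in\Sigma\text{ with }x\text{ near }\bar x. \tag{2.3}$$

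*Proof.* If $\tilde F$ is tangent to $F$, Taylor's formula gives $\omega(J_{\tilde F}(x))=o(\|x-\bar x\|)$. Thus (2.3) implies determinacy.

If (2.3) fails, there are $(x_k,p^k)\in\Sigma$ with $0<t_k:=\|x_k-\bar x\|\to0$ and $\omega(x_k,p^k)=o(t_k)$. We may assume $t_{k+1}\le t_k/4$, so that the balls $x_k+\frac{t_k}{2}\mathcal B$ are disjoint. Let $\chi$ be a smooth function supported in $\frac12\mathcal B$ and equal to $1$ near $0$. Set

$$\tilde F_i(x):=F_i(x)+\sum_k\chi\Big(\frac{x-x_k}{t_k}\Big)\sum_{|\alpha|\le m_i}\big(p^k_{i\alpha}-\partial^\alpha F_i(x_k)\big)\frac{(x-x_k)^\alpha}{\alpha!}.$$

The derivatives of order $j\le m_i+1$ of the $k$-th term are uniformly $o(t_k^{m_i+1-j})$. Since the supports are disjoint, the series converges in the $C^{m_i+1}$ norm. Each term vanishes near $\bar x$, so $\tilde F$ is tangent to $F$. But $J_{\tilde F}(x_k)=(x_k,p^k)\in\Sigma$ for all $k$. ∎

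## 3 Newton's method for determined solutions

In this section $\Sigma$ is closed and definable, while $F$ is merely admissible. We write $J:=J_F$.

### 3.1 A filtration of the jet space

For $\xi=(x,p)$, consider the *contact subspace*

$$H(\xi):=\Big\{(u,\eta)\in\mathcal J\ \Big|\ \eta_{i\alpha}=\sum_{j=1}^n p_{i,\alpha+e_j}u_j\ \text{ whenever }|\alpha|<m_i\Big\}.$$

By the chain rule, $\nabla J(x)u\in H(J(x))$ for all $x$ and $u$.

Put $X_N:=\Sigma$, where $N:=\dim\mathcal J$. For $d=N,\dots,0$, let $S_d$ consist of the points of $X_d$ near which

- $X_d$ is a $d$-dimensional $C^2$ manifold, and
- $\dim\big(T_{X_d}(\xi)\cap H(\xi)\big)$ is constant.

Then put $X_{d-1}:=X_d\setminus S_d$. These sets depend on $\Sigma$ only.

**Lemma 3.1.** *Each $X_d$ is closed and definable with $\dim X_d\le d$, and $X_{-1}=\emptyset$.*

*Proof.* Suppose the claim holds for $X_d$. The set $S_d$ is open in $X_d$ and is described by a first-order formula. Hence $X_{d-1}$ is closed and definable.

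By (D1), partition $X_d$ into $C^2$ manifolds, and refine the partition so that the dimension of the intersection of the tangent space with $H$ is constant on each $d$-dimensional piece. A point of such a piece belongs to $S_d$ unless it lies in the closure of another piece. By (D1), the remaining points form a set of dimension less than $d$. ∎

The next theorem says that a determined solution is a regular solution of a smooth, possibly overdetermined, system of equations.

**Theorem 3.2.** *Let $\bar x$ be determined and $\bar\xi:=J(\bar x)\in S_d$. Then*

$$\nabla J(\bar x)u\in T_{S_d}(\bar\xi)\quad\Longrightarrow\quad u=0.$$

*Proof.* Suppose that $\zeta:=\nabla J(\bar x)u$ is tangent to $S_d$. For $\xi\in S_d$ near $\bar\xi$, the subspace $T_{S_d}(\xi)\cap H(\xi)$ is the kernel of a continuous matrix function of constant rank. So the orthogonal projector $Q(\xi)$ onto it is continuous, and $Q(\bar\xi)\zeta=\zeta$.

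Apply Peano's theorem, in a chart, to the vector field $\xi\mapsto Q(\xi)\zeta$. It gives a $C^1$ curve $\gamma(t)=(x(t),p(t))$ in $S_d$ with

$$\gamma(0)=\bar\xi,\qquad\gamma'(0)=\zeta,\qquad\gamma'(t)\in H(\gamma(t)).$$

Put $r_{i\alpha}(t):=p_{i\alpha}(t)-\partial^\alpha F_i(x(t))$. These functions and their first derivatives vanish at $0$. In particular, $r_{i\alpha}(t)=o(t)$ for $|\alpha|=m_i$. For $|\alpha|<m_i$, the definition of $H$ yields

$$r_{i\alpha}'(t)=\sum_j r_{i,\alpha+e_j}(t)\,x_j'(t).$$

Integration and descending induction on $|\alpha|$ give $r_{i\alpha}(t)=o(t^{w_{i\alpha}})$. Thus $\omega(\gamma(t))=o(t)$, and Lemma 2.2 implies $u=x'(0)=0$. ∎

### 3.2 The method

**Algorithm 3.3.** Given $x$ with $\operatorname{dist}(J(x),\Sigma)\le1$, compute $x^+$ as follows.

1. Put $\rho:=\operatorname{dist}(J(x),\Sigma)^{1/(W+1)}$. Let $d$ be the least index with $\operatorname{dist}(J(x),X_d)\le\rho$.
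2. Let $\xi$ be a point of $X_d$ nearest to $J(x)$. It lies in $S_d$ by minimality of $d$. Let $P$ be the orthogonal projector onto $T_{S_d}(\xi)^\perp$.
3. Put $x^+:=x+v$, where $v$ is the least-norm minimizer of $\|P(J(x)+\nabla J(x)v-\xi)\|$.

**Theorem 3.4 (Determinacy and Newton's method).** *For a solution $\bar x$ of (2.2), the following are equivalent.*

*(i) The solution $\bar x$ is determined.*

*(ii) For every $\tilde F$ tangent to $F$, Algorithm 3.3 applied to $\tilde F$ converges to $\bar x$ from all nearby starting points.*

*In this case the convergence is superlinear. It is quadratic if the derivative of the jet is Lipschitz continuous near $\bar x$.*

*Proof.* At a solution $x$, the algorithm has $\rho=0$, $\xi=J(x)$ and $v=0$. So solutions are fixed points, and (ii) implies (i).

Assume (i). It is inherited by tangent mappings, so it suffices to treat $F$. Let $\bar\xi=J(\bar x)\in S_{\bar d}$, and let $t:=\|x-\bar x\|$ be small. Clearly $\delta:=\operatorname{dist}(J(x),\Sigma)=O(t)$.

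Let $(x',p')\in\Sigma$ be nearest to $J(x)$. Then $\|x'-x\|\le\delta$ and $\|(x',p')-J(x')\|=O(\delta)$, so (2.3) gives

$$t=O(\delta^{1/W})=O(\rho^{1+1/W}).$$

Since $\rho\to0$ as $t\to0$, we get $\operatorname{dist}(J(x),X_{\bar d})\le\|J(x)-\bar\xi\|\le\rho$ for small $t$. On the other hand, $\bar\xi$ has positive distance from the closed set $X_{\bar d-1}$. Hence Step 1 selects $d=\bar d$, and $\|\xi-\bar\xi\|=O(t)$.

By Theorem 3.2 and continuity, $P\nabla J(x)$ is injective, uniformly for small $t$. Compare $v$ with $\bar v:=\bar x-x$ in Step 3. This gives

$$\|x^+-\bar x\|=\|v-\bar v\|\le C\|J(x)+\nabla J(x)\bar v-J(\bar x)\|+C\|P(\bar\xi-\xi)\|.$$

The last term is $O(t^2)$, because $S_{\bar d}$ is a $C^2$ manifold. The first term is $o(t)$, and it is $O(t^2)$ if $\nabla J$ is Lipschitz. ∎

The implication from (ii) to (i) holds for any method that stops at solutions. Thus, whenever the derivatives at $\bar x$ of the prescribed orders guarantee local convergence to $\bar x$ for some such method, they guarantee fast convergence for Algorithm 3.3.

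## 4 The normal cone mapping

### 4.1 Isolated calmness

Let $D$ be convex. We measure the violation of $\lambda\in N_D(y)$ by

$$\delta(y,\lambda):=\max\Big\{\operatorname{dist}(y,D),\ \sup_{y'\in D}\langle\lambda,y'-y\rangle\Big\}.$$

This quantity is convex in $\lambda$, and

$$\delta(y,\lambda)\le(1+\|\lambda\|)\|y-y_0\|\qquad\text{if }\lambda\in N_D(y_0). \tag{4.1}$$

The square root in the next estimate comes from a standard perturbation argument of Brøndsted–Rockafellar type; compare [12].

**Proposition 4.1.** *Let $D$ be convex and let (A1) and (A2)$_q$ hold. For every $R>0$ there is $C$ such that*

$$\|x-\bar x\|^q\le C\Big(\|f(x)+\beta(x)^T\lambda\|+\delta(\tilde g(x),\lambda)^{1/2}\Big)$$

*for all $x$ near $\bar x$ and all $\lambda\in R\mathcal B$.*

*Proof.* We may assume that the expression in parentheses is small. Write $\delta:=\delta(\tilde g(x),\lambda)$ and $x^*:=\beta(x)^T\lambda$. Fix a small $\varepsilon>0$ and put

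$$E:=\{b\in\varepsilon\mathcal B\mid x+b\in\Gamma(x)\}.$$

By Taylor's formula there is $c$, independent of $x$ and $\lambda$, such that

$$\langle x^*,b\rangle\le\langle\lambda,g(x,x+b)-g(x,x)\rangle+c\|b\|^2\le\delta+c\|b\|^2\qquad(b\in E). \tag{4.2}$$

By (A1), the compact set $E$ contains a point of norm at most $\kappa\delta$. So the minimum of $(c+1)\|b\|^2-\langle x^*,b\rangle$ over $E$ is at most $C\delta$. By (4.2), a minimizer $b$ satisfies $\|b\|^2\le C\delta$. In particular $\|b\|<\varepsilon$, and Fermat's rule gives

$$x^*-2(c+1)b\in N_{\Gamma(x)}(x+b).$$

Now apply (A2)$_q$ with $a:=f(x)+x^*-2(c+1)b$. ∎

To write (1.1) in the form (2.2), take $F:=(f,\beta,\tilde g)$. Give order $q-1$ to the components of $f$ and $\beta$, and order $2q-1$ to those of $\tilde g$. Let $\Sigma_R$ consist of the jets whose components of order zero, denoted by $(\phi,B,y)$, satisfy

$$\phi+B^T\lambda=0\qquad\text{for some }\lambda\in N_D(y)\cap R\mathcal B. \tag{4.3}$$

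This set is closed, and it is definable if $D$ is. It does not depend on $f$ or $g$.

**Theorem 4.2 (Newton's method under isolated calmness).** *Let $D$ be closed, convex and definable, let $f\in C^q$ and $g\in C^{2q}$, and let $\bar x$ solve (1.1). Assume (A1) and choose $R>\kappa\|f(\bar x)\|$.*

*(i) If (A2)$_q$ holds, Algorithm 3.3 with $\Sigma=\Sigma_R$ converges superlinearly to $\bar x$ from all nearby points. The convergence is quadratic if $\nabla^qf$ and $\nabla^{2q}g$ are locally Lipschitz.*

*(ii) If $\Gamma$ is fixed and (A2)$_q$ fails, there is $\tilde f\in C^q$, with the same derivatives as $f$ at $\bar x$ up to order $q$, for which $\bar x$ is not an isolated solution. For $\tilde f$, no method that stops at solutions converges to $\bar x$ from all nearby points.*

*Proof.* (i) By (2.1) and the multiplier bound, $J_F(\bar x)\in\Sigma_R$. Let $(x,p)\in\Sigma_R$, take $\lambda$ from (4.3), and put $\omega:=\omega(x,p)$. The coordinates $\phi$ and $B$ have weight $q$, and $y$ has weight $2q$. Together with (4.1), this gives

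$$\|f(x)+\beta(x)^T\lambda\|\le C\omega^q,\qquad\delta(\tilde g(x),\lambda)\le C\omega^{2q}.$$

Proposition 4.1 yields (2.3). The claim follows from Lemma 2.2 and Theorem 3.4.

(ii) There are $x_k\to\bar x$ and $a_k\in f(x_k)+N_\Gamma(x_k)$ with $t_k:=\|x_k-\bar x\|>0$ and $a_k=o(t_k^q)$. As in Lemma 2.2, pass to a subsequence and put

$$\tilde f(x):=f(x)-\sum_k\chi\big((x-x_k)/t_k\big)a_k.$$

Then $\tilde f$ has the required derivatives, and every $x_k$ is a solution for $\tilde f$. ∎

**Remark 4.3.** For $q=1$, the method evaluates only $f$, $\nabla f$, $g$, $\nabla g$ and $\nabla^2g$. It needs no initial multiplier. Condition (4.3) does not involve the jet coordinates representing $\nabla\tilde g$, but the filtration does, through $H$. In this way the method detects the degeneracy of the constraints and turns it into additional equations.

### 4.2 Growth conditions and nonconvex sets

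For the problem of minimizing $f_0(x)$ subject to $g(x)\in D$, convexity of $D$ is unnecessary. This admits complementarity, sparsity and rank constraints. Take $F:=(f_0,g)$ with all orders equal to $q\geq1$. Define $\Sigma_R$ by (4.3), where $(\phi,B,y)$ are now the jet coordinates representing $(\nabla f_0,\nabla g,g)$.

**Theorem 4.4.** *Let $D$ be closed and definable, $f_0,g\in C^{q+1}$ and $g(\bar x)\in D$. Suppose that, for some $R,c>0$ and all $x$ near $\bar x$,*

$$f_0(x)+R\operatorname{dist}(g(x),D)\ge f_0(\bar x)+c\|x-\bar x\|^{q+1}. \tag{4.4}$$

*Then Algorithm 3.3 converges superlinearly to $\bar x$ from all nearby points, and quadratically if the derivatives of order $q+1$ are locally Lipschitz.*

By exact penalization, (4.4) holds for large $R$ if $g(\cdot)-D$ is metrically subregular and $f_0$ has growth of order $q+1$ on the feasible set. The proof is in the spirit of the result of Drusvyatskiy and Ioffe [11] for semialgebraic functions.

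*Proof.* Fermat's rule for (4.4) and the chain rule give $J_F(\bar x)\in\Sigma_R$. It remains to prove determinacy, and for this we may replace $f_0$ and $g$ by their Taylor polynomials of degree $q+1$.

Suppose that (2.3) fails. Consider the definable set of tuples $(t,\varepsilon,x,y,\lambda)$ with

$$t=\|x-\bar x\|>0,\qquad\lambda\in N_D(y)\cap R\mathcal B,$$

$$\|g(x)-y\|\le\varepsilon t^{q+1},\qquad\|\nabla f_0(x)+\nabla g(x)^T\lambda\|\le\varepsilon t^q.$$

Its closure contains a point with $t=\varepsilon=0$. By (D2), it contains a definable $C^1$ curve, which we may parametrize by $t$, along which $\varepsilon\to0$.

Put $r(t):=g(x(t))-y(t)=o(t^{q+1})$. By (D2), the components of $x'(t)$ and $r'(t)/t^q$ have limits in $[-\infty,\infty]$. Integration shows that $x'(t)=O(1)$ and $r'(t)=o(t^q)$. Using (D3), we obtain

$$\frac{d}{dt}f_0(x(t))=-\langle\lambda(t),y'(t)+r'(t)\rangle+o(t^q)=o(t^q).$$

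Thus both $f_0(x(t))-f_0(\bar x)$ and $\operatorname{dist}(g(x(t)),D)$ are $o(t^{q+1})$, contradicting (4.4). ∎

### 4.3 Critical multipliers and semismoothness\*

We now show that neither of the two usual routes leads to Theorem 4.2. In this subsection $\Gamma=\{x\mid g(x)\le0\}$ is fixed.

**Example 4.5 (All multipliers are critical).** In $\mathbb R^5$, let $\bar x=0$ and

$$f(x)=(x_3-x_1,\ x_4-x_2,\ x_2,\ x_1,\ 1),$$

$$g(x)=(x_1^2-x_2^2-x_5,\ \ x_2^2-x_1^2-x_5,\ \ -x_3,\ \ -x_4).$$

MFCQ holds, and the multipliers are $\lambda(\theta)=(\frac{1+\theta}2,\frac{1-\theta}2,0,0)$ with $\theta\in[-1,1]$.

Suppose that (A2)$_1$ fails, so that $a_k\in f(x_k)+N_\Gamma(x_k)$ with $0\ne x_k\to0$ and $a_k=o(\|x_k\|)$. One of the first two constraints is active, so the fifth coordinate of $x_k$ is $O(\|x_k\|^2)$. A cluster point $u$ of $x_k/\|x_k\|$ therefore has $u_5=0$ and satisfies

$$u_3=(1-2\theta)u_1,\quad u_4=(1+2\theta)u_2,\quad 0\le u_3\perp u_2\ge0,\quad 0\le u_4\perp u_1\ge0.$$

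Here $\theta\in[-1,1]$, and $\theta=\operatorname{sign}(u_1^2-u_2^2)$ unless $u_1^2=u_2^2$.

If $u_1,u_2>0$, then $u_3=u_4=0$, which forces both $\theta=\frac12$ and $\theta=-\frac12$. If $u_1>0=u_2$, then $\theta=1$ and $u_3<0$. The case $u_2>0=u_1$ is symmetric. Hence $u=0$, a contradiction, and (A2)$_1$ holds.

For $\theta\le0$, however, the pair $x=t(1,0,1-2\theta,0,0)$, $\lambda=\lambda(\theta)+(0,0,0,t)$ has KKT residual $O(t^2)$, while $\|x\|\ge t$. The case $\theta\ge0$ is symmetric. So the Lipschitzian KKT error bound fails at every multiplier.

Recall from [17] that a mapping is *semismooth\** at a point $\bar w$ of its graph if $\langle w^*,w-\bar w\rangle=o(\|w-\bar w\|)$ as $w\to\bar w$ in the graph, uniformly over unit regular normals $w^*$ to the graph at $w$. For $N_\Gamma$, this second-order property has an exact first-order description. For $x\in\Gamma$, put

$$V(x):=\{v\mid\nabla g_i(x)v=0\text{ for all }i\text{ with }g_i(x)=0\}.$$

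**Theorem 4.6.** *Assume (A1). Then $N_\Gamma$ is semismooth\* at $(\bar x,\bar x^*)$ for every $\bar x^*\in N_\Gamma(\bar x)$ if and only if it is so at $(\bar x,0)$, and if and only if*

$$\operatorname{dist}(x-\bar x,V(x))=o(\|x-\bar x\|)\qquad\text{as }x\to\bar x\text{ in }\Gamma. \tag{4.5}$$

*Proof.* Let $x^*\in N_\Gamma(x)$ with $x$ near $\bar x$. Let $\mathcal K$ be the cone of all $v\perp x^*$ with $\nabla g_i(x)v\le0$ for active $i$. For $v\in\mathcal K$, let $\Lambda(v)$ be the set of multipliers of $x^*$ that maximize $\langle v,\nabla^2\langle\lambda,g\rangle(x)v\rangle$. By [9, 15], the set $\Lambda(v)$ contains an element of norm at most $\kappa\|x^*\|$, and

$$T_{\operatorname{gph}N_\Gamma}(x,x^*)=\big\{(v,\nabla^2\langle\lambda,g\rangle(x)v+\zeta)\ \big|\ v\in\mathcal K,\ \lambda\in\Lambda(v),\ \zeta\in N_{\mathcal K}(v)\big\}.$$

If $x^*$ is $\varepsilon>0$ times the sum of the active gradients, then $\mathcal K=V(x)$. So $(a,0)$ is a regular normal for every $a\perp V(x)$. Letting $\varepsilon\downarrow0$ shows that semismoothness\* at $(\bar x,0)$ implies (4.5).

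Now assume (4.5). Let $(x_k,x_k^*)$ be points of the graph at distance $t_k\downarrow0$ from $(\bar x,\bar x^*)$, with unit regular normals $(a_k,b_k)$. Choose $v_k\in V(x_k)$ with $v_k=x_k-\bar x+o(t_k)$, and bounded $\lambda_k\in\Lambda(v_k)=\Lambda(-v_k)$. Passing to a subsequence, assume that the $\lambda_k$ have a common support $I$ and that $b_k\to b$.

With $H_k:=\nabla^2\langle\lambda_k,g\rangle(x_k)$, both vectors $\pm(v_k,H_kv_k)$ are tangent. Hence

$$\langle a_k,v_k\rangle+\langle b_k,H_kv_k\rangle=0.$$

The tangents $(0,\zeta)$ show that $b_k$ lies in the cone $\mathcal K$ at $(x_k,x_k^*)$. Therefore $\nabla g_i(x_k)b_k=0$ for $i\in I$, and $b$ is orthogonal to $Y:=\operatorname{span}\{\nabla g_i(\bar x)\mid i\in I\}$.

Finally,

$$x_k^*-\bar x^*=H_kv_k+r_k+o(t_k),\qquad r_k:=\nabla g(\bar x)^T\lambda_k-\bar x^*.$$

This gives $r_k=O(t_k)$, so $\bar x^*\in Y$ and $r_k\in Y$. Consequently

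$$\langle a_k,x_k-\bar x\rangle+\langle b_k,x_k^*-\bar x^*\rangle=\langle b_k-b,r_k\rangle+o(t_k)=o(t_k).\qquad∎$$

**Example 4.7.** Let $\psi(\tau):=e^{-1/\tau^2}\sin(1/\tau)$ with $\psi(0):=0$, and

$$\Gamma:=\{x\in\mathbb R^2\mid x_2\ge x_1^2,\ x_2\ge x_1^2+\psi(x_1)\}.$$

The constraints are $C^\infty$, convex near $0$, and satisfy MFCQ. At the corners with $x_1=1/(k\pi)$ we have $V(x)=\{0\}$. Hence $N_\Gamma$ is not semismooth\* at $(0,0)$. Nevertheless, for $f(x)=x$, strong monotonicity gives (A2)$_1$ at $\bar x=0$, and Theorem 4.2 applies.

## 5 Application: An explicit method for cone reducible constraints

For semialgebraic $D$, the sets $X_d$ can be found by quantifier elimination, but this is not practical. For the standard cones they can be avoided.

In this section $D$ is convex, and (A1) and (A2)$_1$ hold. We assume that $D$ is cone reducible at $\bar y:=\tilde g(\bar x)$, see [8]. That is, $D=\Xi^{-1}(K)$ near $\bar y$, where $K$ is a closed convex cone, $\Xi$ is $C^3$, $\Xi(\bar y)=0$, and $\nabla\Xi(\bar y)$ is surjective. Definability is not needed. Put

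$$h:=\Xi\circ\tilde g,\qquad r:=\operatorname{rank}\nabla h(\bar x),\qquad\mathcal L(x,\mu):=f(x)+\beta(x)^T\nabla\Xi(\tilde g(x))^T\mu.$$

The multiplier set $\mathcal M:=\{\mu\in K^\circ\mid\mathcal L(\bar x,\mu)=0\}$ is nonempty by (2.1). Let $\sigma_{r+1}$ denote the $(r+1)$-st largest singular value, taken as zero if there is none, and set

$$e(x,\mu):=\|h(x)\|+\sigma_{r+1}(\nabla h(x))+\|\mathcal L(x,\mu)\|.$$

The singular value restores a Lipschitzian primal error bound at all multipliers, critical or not.

**Lemma 5.1.** *For every $R>0$ there is $C$ such that $\|x-\bar x\|\le Ce(x,\mu)$ for all $x$ near $\bar x$ and all $\mu\in K^\circ\cap R\mathcal B$.*

*Proof.* Otherwise there are $x_k=\bar x+t_ku_k$ with $t_k\downarrow0$ and $u_k\to u\ne0$, and bounded $\mu_k\in K^\circ$, such that $e(x_k,\mu_k)=o(t_k)$. Then $\nabla h(\bar x)u=0$, and there are matrices $Z_k=\nabla h(x_k)+o(t_k)$ of rank $r$.

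The kernels of $Z_k$ converge to $\ker\nabla h(\bar x)$, so we can choose $v_k\in\ker Z_k$ with $v_k\to u$. From

$$0=Z_kv_k/t_k=\nabla h(\bar x)v_k/t_k+\nabla^2h(\bar x)(u,u)+o(1)$$

we obtain $w$ with $2\nabla h(\bar x)w+\nabla^2h(\bar x)(u,u)=0$.

The points $x_k':=\bar x+t_ku+t_k^2w=x_k+o(t_k)$ satisfy $h(x_k')=o(t_k^2)$. Since $\nabla\Xi(\bar y)$ is surjective, there are $y_k\in\Xi^{-1}(0)$ with $y_k=\tilde g(x_k')+o(t_k^2)$. The bounded vectors $\lambda_k:=\nabla\Xi(y_k)^T\mu_k$ belong to $N_D(y_k)$, and $f(x_k')+\beta(x_k')^T\lambda_k=o(t_k)$. Proposition 4.1 and (4.1) give $x_k'-\bar x=o(t_k)$, a contradiction. ∎

The reduction and the rank can be identified from the iterate. Fix $R>\kappa\|f(\bar x)\|$ with $\mathcal M\cap R\mathcal B\ne\emptyset$, and define $\varrho(x)\ge0$ by the convex program

$$\varrho(x)^4:=\min_{\|\lambda\|\le R}\big\{\|f(x)+\beta(x)^T\lambda\|^2+\delta(\tilde g(x),\lambda)\big\}.$$

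By (4.1), $\varrho(x)\to0$ as $x\to\bar x$. By Proposition 4.1, $\|x-\bar x\|=O(\varrho(x)^2)$. So, for $x$ near $\bar x$, a given Lipschitz function vanishes at $\bar x$ if and only if its absolute value at $x$ is at most $\varrho(x)$.

For a polyhedron, this test finds the active inequalities, which form $\Xi$. For a second-order cone, it locates $\bar y$ at the vertex, on the rest of the boundary, or in the interior. For the semidefinite cone, it finds $\operatorname{rank}\bar y$, and $\Xi$ is the Schur complement of a principal submatrix of that size, selected by diagonal pivoting. Applied to the singular values of $\nabla h$, the test finds $r$.

**Algorithm 5.2.** Given $x$, stop if $\varrho(x)=0$. Otherwise identify $\Xi$ and $r$, and proceed as follows.

1. Let the columns of $U$ and $V$ be orthonormal bases of the orthogonal complements of the first $r$ left and right singular vectors of $\nabla h(x)$.
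2. Let $\mu$ minimize $\|\mathcal L(x,\cdot)\|$ over $K^\circ\cap R\mathcal B$.
3. Put $x^+:=x+v$, where $(v,\nu)\in\mathbb R^n\times K^\circ$ minimizes the strongly convex quadratic function

$$\begin{aligned}&\|h(x)+\nabla h(x)v\|^2+\|U^T(\nabla h(x)+\nabla^2h(x)v)V\|_F^2\\&\quad+\|\mathcal L(x,\nu)+\nabla_x\mathcal L(x,\mu)v\|^2+e(x,\mu)^2\big(\|v\|^2+\|\nu-\mu\|^2\big).\end{aligned}$$

**Theorem 5.3.** *Algorithm 5.2 converges superlinearly to $\bar x$ from all nearby points. Suppose in addition that $\nabla f$ and $\nabla^2g$ are locally Lipschitz and that, for some $\gamma\in(0,1]$,*

$$\operatorname{dist}(\mu,\mathcal M)\le C\|\mathcal L(\bar x,\mu)\|^\gamma\qquad(\mu\in K^\circ\cap R\mathcal B). \tag{5.1}$$

*Then the order of convergence is at least $1+\gamma$. In particular, for such data and polyhedral $D$, the convergence is quadratic.*

*Proof.* We follow the usual Levenberg–Marquardt argument [21], with Lemma 5.1 in place of a primal-dual error bound.

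Let $t:=\|x-\bar x\|>0$ be small. By the choice of $\mu$ and Lemma 5.1, $t/C\le e(x,\mu)\le Ct$. Thus $\mathcal L(\bar x,\mu)=O(t)$, and compactness gives $\operatorname{dist}(\mu,\mathcal M)\to0$ as $t\to0$.

Let $\psi(\tau)\ge\tau$ be a concave modulus of continuity for $\nabla^2h$ and $\nabla_x\mathcal L(\cdot,\nu)$, $\|\nu\|\le R+1$, near $\bar x$. Put $\vartheta:=\psi(t)+\operatorname{dist}(\mu,\mathcal M)$.

Write a matrix $Z$ near $\nabla h(\bar x)$ in the singular bases of $\nabla h(x)$. Its leading $r\times r$ block is uniformly invertible, and the Schur complement of this block equals

$$U^TZV+O(\|Z-\nabla h(x)\|^2). \tag{5.2}$$

This complement vanishes if $\operatorname{rank}Z=r$, and its norm is always at least $\sigma_{r+1}(Z)$. In particular, $U^T\nabla h(\bar x)V=O(t^2)$.

Insert $\bar x-x$ and the point of $\mathcal M$ nearest to $\mu$ into the objective of Step 3. By Taylor's formula, the value is $O(t^2\vartheta^2)$. At the minimizer, therefore, the first three norms are $O(t\vartheta)$ and $\|v\|+\|\nu-\mu\|=O(\vartheta)$. Lemma 5.1 with $R+1$, Taylor's formula and (5.2) give

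$$t^+:=\|x^+-\bar x\|\le Ce(x^+,\nu)\le Ct\vartheta+C\|v\|\big(\psi(\|v\|)+\vartheta\big).$$

The last factor tends to zero and $\|v\|\le t+t^+$, so $t^+=o(t)$. Then $\|v\|\le2t$, whence $t^+=O(t\vartheta)$.

Under the additional assumptions, $\vartheta=O(t^\gamma)$. For polyhedral $K$, Hoffman's lemma gives (5.1) with $\gamma=1$. ∎

For products of second-order and semidefinite cones, (5.1) always holds with some $\gamma>0$, by the Łojasiewicz inequality.

## Final Remarks

For variational inequalities with metrically subregular constraints and definable convex $D$, one condition now governs both stability and fast computation, as it does for smooth equations. Every graphical derivative criterion for isolated calmness of such a problem is thereby also a criterion for quadratic convergence.

The results are local and concern isolated solutions. For general $D$, Theorem 4.2 makes no claim about the cost of projecting onto the sets $X_d$. For the semidefinite cone, the explicit method is proved to be superlinear in general, and quadratic only when (5.1) holds with $\gamma=1$. Two questions remain open. Can the quadratic rate of Theorem 4.2 be attained for this cone with subproblems of polynomial size? And what can be proved for nonisolated solutions under calmness alone?
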